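# When Does Calibeating Depend on the Order of the Outcomes? A Dichotomy for General Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks for which proper losses the regret of Follow The Regularized Leader (FTRL) with loss-based regularization is unaffected by reordering the outcomes. We give a complete answer, with no regularity assumption on the loss. The regret is order-invariant exactly when the loss is, up to constants, a linear combination of the $2^d-d-1$ conditional log losses. For every other proper loss, reordering $T$ outcomes can change the regret by $\Omega(\log T)$. For $\alpha$-Tsallis losses with $\alpha\in(1,2]$, we determine the largest change up to an additive constant. We also show that, for two outcomes, no count-based forecaster avoids the effect: if its log loss regret is at most $R$, then its log loss or its squared loss varies with the order by $\Omega(\log(T/R))$, and this rate is tight. As applications, we determine when the gain from calibeating depends only on the contingency table, and we show that the plug-in code of a discrete graphical model is order-invariant if and only if the graph is chordal.

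## 1 Introduction

Suppose that outcomes $y_1,\dots,y_T\in[d]$ are forecast one at a time by Laplace's add-one rule. Fichtl, Guzmán and Mehta (2026) observed that this rule is an instance of FTRL for every proper loss at once. By running it in each bin of an external forecaster, they calibeat that forecaster simultaneously for a family of losses ranging from log loss to squared loss.

The calibration and refinement scores do not change when the rounds are permuted. The loss of the calibeating procedure can. With $d=2$, the add-one rule assigns probabilities $\frac12,\frac23,\frac14$ to the outcomes $1,1,2$, and probabilities $\frac12,\frac13,\frac12$ to the outcomes $1,2,1$. The cumulative log loss is $\log 12$ in both cases, whereas the cumulative squared losses are $133/72$ and $136/72$.

The regret equality of Fichtl et al. (2026, Lemma 1) shows where such differences come from. All of its terms are determined by the final counts except one, a weighted sum of Bregman divergences between consecutive forecasts, which their upper bounds discard. This leads to our question:

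> For which proper losses is the regret independent of the order of the outcomes, and how much can the order matter for the other losses?

One might expect log loss to be the only order-invariant loss, and some other losses to be invariant up to a constant. The first guess is correct only for $d=2$, and the second is false. Our main contributions are:

- **A dichotomy for all proper losses** (Theorem 1). The order has no effect for a family of dimension $2^d-d-1$, which includes the one-versus-all cross-entropy. For every other proper loss its effect is $\Omega(\log T)$.
- **The size of the effect for Tsallis losses** (Theorem 2). For $\alpha\in(1,2]$ it is $\frac{\alpha}{2}(d-1)d^{1-\alpha}\log T+O(1)$. This equals the worst-case regret up to an additive constant.
- **A lower bound beyond FTRL** (Theorem 3). For two outcomes, we find the optimal trade-off between regret and order dependence among all forecasters that depend on the past through the counts. FTRL attains it.
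- **Two applications** (Section 6), to calibeating and to maximum likelihood plug-in codes.

Section 2 gives the setting and Section 3 discusses related work. Section 4 recasts the question in terms of lattice paths. Section 5 contains the main results, Section 6 the applications, and Section 7 the proof of Theorem 3. Section 8 lists open questions. The remaining proofs are in the appendix.

## 2 Problem Setup

**Proper losses.** Let $d\ge2$, and let $\Delta_d^\circ$ be the set of probability vectors with positive coordinates. A loss is a function $\ell:\Delta_d^\circ\times[d]\to\mathbb R$. Our forecasters never leave $\Delta_d^\circ$, so values on the boundary play no role in their loss. We write $\ell(p,q)=\sum_y q_y\ell(p,y)$ and call $\ell$ *proper* if $\ell(q,q)\le\ell(p,q)$ for all $p,q\in\Delta_d^\circ$. We do not assume that $\ell$ is bounded, continuous or strictly proper.

Examples are the log loss $\ell_{\log}(p,y)=-\log p_y$ and the unscaled $\alpha$-Tsallis loss
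$$\ell_\alpha(p,y)=\frac{1-\alpha p_y^{\alpha-1}}{\alpha-1}+\sum_j p_j^\alpha ,\qquad \alpha\in(1,2].$$
The latter is squared loss at $\alpha=2$ and tends to log loss as $\alpha\to1$.

**FTRL.** Let $\mathcal O=(0,\infty)^d$. For a vector $x$ and a set $A\subseteq[d]$, write $x_A=\sum_{j\in A}x_j$ and $|x|=x_{[d]}$. Inequalities between vectors are coordinatewise. Given pseudo-counts $a\in\mathcal O$, FTRL maintains a state and forecasts by normalizing it:
$$x^{(t)}=a+\sum_{s\le t}\mathbf e_{y_s},\qquad p_{t+1}=\frac{x^{(t)}}{|x^{(t)}|}.$$
For every proper loss, $p_{t+1}$ minimizes $\sum_{s\le t}\ell(p,y_s)+\sum_j a_j\ell(p,j)$. The algorithm of Fichtl et al. with learning rate $\eta$ has $a=\mathbf 1/\eta$.

**The order gap.** For a deterministic forecaster, let $L(\mathbf y)=\sum_{t\le T}\ell(p_t,y_t)$. Its *order gap* is
$$\mathcal G_T^{(\ell)}=\max\bigl\{L(\mathbf y)-L(\mathbf y') : \mathbf y\in[d]^T,\ \mathbf y'\text{ a permutation of }\mathbf y\bigr\}.$$
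The loss of the best fixed forecast depends only on the counts, so this is also the largest change in regret. The forecaster is FTRL unless we say otherwise.

A forecaster is *count-based* if its forecast is a function of the counts of the past outcomes. This function may depend on $T$. FTRL is count-based, as is every Bayesian mixture of i.i.d. laws.

**Composite log losses.** For $A\subseteq[d]$ with at least two elements, the *conditional log loss*
$$\ell^A(p,y)=-\mathbf 1\{y\in A\}\log\frac{p_y}{p_A}$$
is proper. We call $\ell$ a *composite log loss* if $\ell(p,y)=b_y+\sum_A\gamma_A\ell^A(p,y)$ for real numbers $b_y$ and $\gamma_A$. The name follows the composite likelihoods of Lindsay (1988), but we allow negative coefficients. Collecting terms gives the equivalent form
$$\ell(p,y)=b_y-\sum_{A\ni y}c_A\log p_A,\qquad\text{where }\sum_{A\ni y}c_A=0\ \text{ for every }y. \tag{1}$$
In (1), $A$ ranges over all nonempty subsets.

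For $d=2$, these are the multiples of log loss, up to the constants $b_y$. For $d\ge3$ there are others, such as the one-versus-all cross-entropy
$$-\log p_y-\sum_{j\ne y}\log(1-p_j)=d\,\ell^{[d]}(p,y)-\sum_j\ell^{[d]\setminus\{j\}}(p,y).$$

**Representation by a convex function.** We use the Savage representation (Gneiting and Raftery, 2007) in homogeneous form. For $x\in\mathcal O$, put
$$\ell(x,j)=\ell(x/|x|,j),\qquad \Psi(x)=-\sum_jx_j\ell(x,j).$$
Properness says that $\Psi(z)\ge-\sum_jz_j\ell(x,j)$, with equality at $z=x$. Hence $\Psi$ is convex and homogeneous of degree one, and $-\ell(x,\cdot)$ is a subgradient of $\Psi$ at $x$. In particular, $\ell$ is bounded on compact subsets of $\mathcal O$. We write $\psi$ for the restriction of $\Psi$ to $\Delta_d^\circ$ and $D_\psi$ for its Bregman divergence.

## 3 Background and Related Work

**Calibeating and U-calibration.** Foster and Hart (2023) introduced calibeating. Fichtl et al. (2026), Chen et al. (2026) and Foster and Hart (2026) extended it to classes of proper losses. U-calibration (Kleinberg et al., 2023; Luo et al., 2024) asks for one forecaster with low regret under many proper losses. Frongillo et al. (2026) give a forecaster whose regret under every proper loss is within a factor of order $d\log T$ of the minimax regret for that loss. These results bound the largest regret over all sequences. They do not say how the regret varies among sequences with the same counts.

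**Order invariance.** Under log loss, an order-invariant forecaster is the same thing as an exchangeable law, and the exchangeability of the add-one rule is classical. Cumulative proper losses are used for model selection (Dawid and Musio, 2015), where their dependence on the order of the data is a known drawback.

The closest characterization that we know is due to Fong and Holmes (2020). They single out the marginal likelihood, within a class of scores for Bayesian models, by an order-invariance requirement. We instead fix the forecaster, allow every proper loss, and assume only approximate invariance.

Hedayati and Bartlett (2012) and Bartlett et al. (2013) fix log loss and study when sequential normalized maximum likelihood is exchangeable. A recent preprint (arXiv:2612.28764) studies when the final *state* of a learner is order-invariant, which always holds in our setting.

**Plug-in codes.** Grünwald and de Rooij (2005) showed that, in one-parameter exponential families, the coefficient of $\log T$ in the redundancy of the plug-in code depends on the variance of the data. The function $\sigma$ in our proof of Theorem 2 is a coefficient of the same kind.

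## 4 Analysis Framework

### 4.1 From regret to lattice paths

A sequence of outcomes traces a *path* of states, in which outcome $j$ is the step $\mathbf e_j$. Two sequences are permutations of each other exactly when their paths have the same endpoints. Define the *excess* of the step from $x$ to $x+\mathbf e_j$ by
$$r(x,j)=\Psi(x+\mathbf e_j)-\Psi(x)+\ell(x,j).$$
The excess of a path is the sum over its steps.

**Proposition 1.** *For FTRL and any proper loss,*
$$L(\mathbf y)=\Psi(a)-\Psi(x^{(T)})+\sum_{t=1}^T r(x^{(t-1)},y_t).$$
*Moreover, $0\le r(x,j)\le\ell(x,j)-\ell(x+\mathbf e_j,j)$. Consequently, a run of outcome $j$ from $x$ to $x'$ has excess at most $\ell(x,j)-\ell(x',j)$.*

*Proof.* The equality telescopes. The two bounds are the subgradient inequalities at $x$ and at $x+\mathbf e_j$. The upper bound telescopes along a run. ∎

Thus two paths with the same endpoints differ in loss by the difference of their excesses. In Bregman notation, the excess in round $t$ is $(|a|+t)D_\psi(p_{t+1},p_t)$. So Proposition 1 is the FTRL counterpart of the equality that Fichtl et al. prove for Be The Regularized Leader, with the arguments of the divergence exchanged. Huang et al. (2017) use a similar identity for Follow The Leader.

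### 4.2 Adding up over scales

Our lower bounds find a constant difference at each of logarithmically many scales, and then add these differences.

**Lemma 1.** *Consider a count-based forecaster and states $x^1\le z^1\le x^2\le z^2\le\dots\le z^S$, all reachable within $T$ rounds. Suppose that for each $s$ there are two paths from $x^s$ to $z^s$ whose losses differ by $\delta_s\geq 0$. Then $\mathcal G_T^{(\ell)}\ge\sum_s\delta_s$.*

*Proof.* Form one sequence from the costlier path of each pair and another from the cheaper one. Complete both with the same initial, connecting and final segments. These common segments start from the same states, so they contribute equally. ∎

## 5 Order Gap Bounds

### 5.1 Warmup: composite log losses

**Proposition 2.** *Let $\ell$ have the form (1), and let $n$ be the count vector of $\mathbf y$. Then*
$$L(\mathbf y)=\sum_j b_jn_j-\sum_Ac_A\sum_{i=0}^{n_A-1}\log(a_A+i).$$
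*In particular, $\mathcal G_T^{(\ell)}=0$ for every $T$.*

*Proof.* The constraint in (1) cancels the normalization, so $\ell(x,y)=b_y-\sum_{A\ni y}c_A\log x_A$ for all $x\in\mathcal O$. Over the rounds with $y_t\in A$, the number $x_A^{(t-1)}$ takes the values $a_A,a_A+1,\dots,a_A+n_A-1$. ∎

For three or more outcomes, this property characterizes loss-based regularization.

**Proposition 3.** *Let $d\ge3$. Consider any map from finite histories to $\Delta_d^\circ$ whose order gap is zero at every horizon for every conditional log loss. Then this forecaster is constant, or it is FTRL for some $a\in\mathcal O$.*

The proof, in Appendix A, is a version of W. E. Johnson's sufficientness argument (Zabell, 1982).

### 5.2 General proper losses

Our main result is a strong converse to Proposition 2.

**Theorem 1.** *Let $d\ge2$ and $a\in\mathcal O$, and let $\ell$ be any proper loss. If $\ell$ is a composite log loss, then $\mathcal G_T^{(\ell)}=0$ for every $T$. Otherwise,*
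$$\liminf_{T\to\infty}\frac{\mathcal G_T^{(\ell)}}{\log T}>0 .$$

*Proof.* The first claim is Proposition 2. Suppose that the limit inferior is zero. By Lemma 2 below, $\ell$ is locally Lipschitz. By Lemma 3, $\Psi$ then satisfies the equations (4). By Lemma 4, $\ell$ is a composite log loss. ∎

### 5.3 The three lemmas behind Theorem 1

We first show that a small order gap forces regularity.

**Lemma 2.** *If $\liminf_T\mathcal G_T^{(\ell)}/\log T<\infty$, then $\Psi$ is differentiable and $\ell(x,\cdot)=-\nabla\Psi(x)$ is locally Lipschitz on $\mathcal O$.*

*Proof.* Fix $M>1$, a point $z\in[1/M,M]^d$ and a coordinate $j$. The positive constants $c,C,K$ below depend only on $M,d,a,\ell$. We compare two paths that follow the ray through $z$.

Let $m=2d+1$. Let $x(N)$ be the point of $a+\mathbb Z^d$ with $Nz-x(N)\in[1,2)^d$. Choose an integer $K$ so large that, for all $N\ge K$,
$$x(N)\ge a,\qquad x(N)\ge Nz/2,\qquad x(N+K)\ge x(N)+m\mathbf 1 .$$
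For large $T$, put $S=\lfloor T/(KdM)\rfloor-1$. Then $x((S+1)K)$ is reachable within $T$ rounds. Both paths go from $x(K)$ to $x((S+1)K)$.

*A path of small excess.* Visit $x(K),x(2K),x(4K),\dots$ and finally the endpoint. Move between consecutive points by $d$ runs, one for each outcome. After normalization, all visited states lie in a fixed compact subset of $\Delta_d^\circ$, on which $\ell$ is bounded. By Proposition 1, each run has excess at most $C$. The total excess is therefore $O(\log T)$.

*A block that detects curvature.* We claim that from $x=x(N)$, for $N\geq K$, there is a path of $m$ steps with excess at least
$$c\,\bigl[\Psi(Nz+\mathbf e_j)-2\Psi(Nz)+\Psi(Nz-\mathbf e_j)\bigr]. \tag{2}$$
For $v\ge0$, define
$$h(v)=\Psi(x+v)-\Psi(x)+\sum_iv_i\ell(x,i).$$
This function is convex and nonnegative, with $h(0)=0$. The three points in (2) have the form $x+v$ with $v\ge0$ and $|v|\le m$. Such $v$ lie in the convex hull of $0$ and the points $m\mathbf e_i$. Since $h$ and $\Psi(x+\cdot)$ differ by an affine function, the bracket in (2) is at most $2\max_ih(m\mathbf e_i)$.

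Now draw $m$ outcomes independently from $q=x/|x|$, and let $V$ be their count vector. By properness, each step has expected loss at least $\ell(q,q)$. Hence the expected excess is at least
$$\mathbb E\,\Psi(x+V)-\Psi(x)+m\,\ell(q,q)=\mathbb E\,h(V)\ge\bigl(\min_iq_i\bigr)^m\max_ih(m\mathbf e_i).$$
Since $\min_iq_i\ge1/(2dM^2)$, the claim follows.

*A path of large excess.* For $s=1,\dots,S$, play such a block from $x(sK)$, and then move to $x((s+1)K)$ in any way. The connecting steps have nonnegative excess. By homogeneity, the bracket in (2) equals $\Psi_N(z)/N$, where
$$\Psi_N(z)=N^2\bigl[\Psi(z+\mathbf e_j/N)-2\Psi(z)+\Psi(z-\mathbf e_j/N)\bigr].$$
Comparing the two paths gives
$$c\sum_{s=1}^S\frac{\Psi_{sK}(z)}{sK}\le\mathcal G_T^{(\ell)}+C\log T\qquad\text{for all }z\in[1/M,M]^d. \tag{3}$$

As $N\to\infty$, the functions $\Psi_N$ converge to $\partial_j^2\Psi$ in the sense of distributions on $(1/M,M)^d$. Divide (3) by $\log T$, and let $T\to\infty$ along a subsequence on which $\mathcal G_T^{(\ell)}/\log T$ is bounded. The left side converges to $(c/K)\,\partial_j^2\Psi$, so $\partial_j^2\Psi$ is bounded above on this cube.

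The distributional Hessian of $\Psi$ is positive semidefinite, and its diagonal entries are locally bounded. Hence all its entries are locally bounded, and $\Psi$ has a locally Lipschitz gradient. The subgradient $-\ell(x,\cdot)$ must equal this gradient. ∎

Next, we exchange two long runs of outcomes.

**Lemma 3.** *Suppose that $\ell(x,\cdot)=-\nabla\Psi(x)$ is locally Lipschitz and $\liminf_T\mathcal G_T^{(\ell)}/\log T=0$. Then, as distributions on $\mathcal O$,*
$$\partial_i^2\partial_j\Psi=\partial_i\partial_j^2\Psi\qquad\text{for all }i\ne j. \tag{4}$$

*Proof.* Let $g=\ell(\cdot,i)-\ell(\cdot,j)$. For $z\in\mathcal O$ and $u,v>0$, put
$$W=g(z)-g(z+u\mathbf e_i)-g(z+v\mathbf e_j)+g(z+u\mathbf e_i+v\mathbf e_j).$$
If $W$ always vanishes, then $\partial_i\partial_jg=0$, which is (4).

Suppose instead that $W\ne0$ for some rectangle. By continuity, this remains true after a small translation. By the theorems of Rademacher and Fubini, we can choose the translation so that $\ell$ is differentiable, as a function on $\mathcal O$, at almost every point of each of the four sides.

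Let $w$ be a point of differentiability, and let $x=Nw+O(1)$ as $N\to\infty$. Since $\ell$ is invariant under scaling,
$$N\,r(x,k)=N\int_0^1\Bigl[\ell\Bigl(\frac xN,k\Bigr)-\ell\Bigl(\frac{x+\tau\mathbf e_k}N,k\Bigr)\Bigr]d\tau\ \longrightarrow\ -\tfrac12\,\partial_k\ell(w,k).$$
By the Lipschitz property, the left side is bounded uniformly for $w$ in a compact set.

Consider a side from $w$ to $w+\lambda\mathbf e_k$, and a run of $\lfloor N\lambda\rfloor$ outcomes $k$ from a state $x=Nw+O(1)$. By dominated convergence, the excess of this run satisfies
$$\int_0^{\lfloor N\lambda\rfloor/N}N\,r\bigl(x+\lfloor Ns\rfloor\mathbf e_k,k\bigr)\,ds\ \longrightarrow\ \tfrac12\bigl[\ell(w,k)-\ell(w+\lambda\mathbf e_k,k)\bigr].$$

From a state $Nz+O(1)$, play $\lfloor Nu\rfloor$ outcomes $i$ followed by $\lfloor Nv\rfloor$ outcomes $j$, or play the same two runs in the opposite order. Applying the last display to the four sides shows that the difference in excess tends to $W/2$. Its absolute value is therefore at least $|W|/4$ for all large $N$.

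Choose an integer $K$ with $Kz\ge2(z+u\mathbf e_i+v\mathbf e_j)$, and use these pairs of paths for $N=K^s$ with $s$ large. Each pair ends before the next begins, and $\log T/\log K-O(1)$ pairs fit within $T$ rounds. Lemma 1 gives
$$\liminf_T\frac{\mathcal G_T^{(\ell)}}{\log T}\ge\frac{|W|}{4\log K},$$
a contradiction. ∎

Finally, we solve the equations.

**Lemma 4.** *If $\Psi$ satisfies (4), then $\ell$ has the form (1).*

*Proof.* All derivatives are distributional. The *support* of a partial derivative is the set of variables occurring in it. By (4), if $\partial_i$ occurs at least twice and $\partial_j$ at least once, one $\partial_i$ can be replaced by $\partial_j$. Repeating this move shows that a derivative of $\Psi$ is determined by its order and its support.

For nonempty $S\subseteq[d]$, let $u_S$ and $u'_S$ be the derivatives of $\Psi$ with support $S$ and orders $d$ and $d+1$, respectively. Then $\partial_ju_S=u'_{S\cup\{j\}}$. For nonempty $A$, define
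$$v_A=\sum_{S\supseteq A}(-1)^{\#(S\setminus A)}u_S,$$
and define $v'_A$ from the $u'_S$ in the same way. Möbius inversion gives $u_S=\sum_{A\supseteq S}v_A$.

If $j\in A$, then $\partial_jv_A=v'_A$. If $j\notin A$, the terms for $S$ and $S\cup\{j\}$ cancel, so $\partial_jv_A=0$. Since $v_A$ is homogeneous of degree $1-d$, Euler's identity reads
$$x_Av'_A=(1-d)v_A.$$
It follows that $x_A^{d-1}v_A$ has zero gradient. Thus $v_A$ is a constant multiple of $x_A^{1-d}$.

The $d$-th derivative of $s\log s$ is $(-1)^d(d-2)!\,s^{1-d}$. Choose $c_A$ so that $v_A=c_A(-1)^d(d-2)!\,x_A^{1-d}$. Then $\Psi$ and $\sum_Ac_Ax_A\log x_A$ have the same derivatives of order $d$. Hence
$$\Psi(x)=\sum_Ac_Ax_A\log x_A+P(x)$$
for a polynomial $P$. The identity $\Psi(\lambda x)=\lambda\Psi(x)$ becomes
$$\lambda\log\lambda\sum_Ac_Ax_A=\lambda P(x)-P(\lambda x).$$
The right side is a polynomial in $\lambda$, so both sides vanish. Therefore $P$ is linear and $\sum_{A\ni y}c_A=0$ for every $y$. Computing $\ell(x,y)=-\partial_y\Psi(x)$ gives (1). ∎

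### 5.4 The $\alpha$-Tsallis losses

For the Tsallis family, we can determine the gap up to an additive constant.

**Theorem 2.** *Let $\alpha\in(1,2]$ and $a=\kappa\mathbf 1$ with $\kappa\ge1$. Then*
$$\mathcal G_T^{(\ell_\alpha)}=\frac\alpha2(d-1)d^{1-\alpha}\,\log\Bigl(1+\frac T{d\kappa}\Bigr)+O(1),$$
*where the implied constant depends only on $\alpha$ and $d$.*

The proof is in Appendix B. The gap is attained, up to the additive constant, by the round-robin sequence $1,2,\dots,d,1,2,\dots$ and its sorted rearrangement. For fixed $\kappa$, the first has the worst-case regret up to a constant, and the second has bounded regret.

The leading coefficient tends to $(d-1)/2$ as $\alpha\to1$, although the gap for log loss is zero. The limits in $\alpha$ and $T$ therefore do not commute.

### 5.5 Other forecasters

A forecaster designed for one loss can be order-invariant for that loss. An example is the minimax forecaster for squared loss (Koolen et al., 2014). U-calibration, however, requires one forecaster to serve several losses. Already for two outcomes and two losses, a count-based forecaster with low regret must have a logarithmic gap.

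**Theorem 3.** *Let $d=2$. Let $\ell$ be a proper loss that is not a composite log loss and whose $\psi$ is three times continuously differentiable on $\Delta_2^\circ$. There are $c,C>0$, depending only on $\ell$, with the following property. Let $T\ge2$ and $R\ge\log(T+1)$. If a count-based forecaster has log loss regret at most $R$ on every sequence of length $T$, then*
$$\mathcal G_T^{(\ell_{\log})}+\mathcal G_T^{(\ell)}\ \ge\ c\log\frac TR-C .$$

The theorem applies to every $\ell_\alpha$ with $\alpha\in(1,2]$. For these losses the rate is tight. There is a constant $C'$ such that, whenever $C'\log T\le R\le T/2$, FTRL with a suitable $\kappa$ has log loss regret at most $R$, and its two gaps sum to $O(\log(T/R))$. See Appendix B.

A forecaster with $\mathcal G_T^{(\ell_{\log})}=0$ defines an exchangeable law and is automatically count-based. So the theorem covers every forecaster that is order-invariant under log loss.

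## 6 Calibeating and Plug-in Codes

**Calibeating.** Fix a binning of the external forecasts $q_t$ into $m$ nonempty bins, and run the add-one rule separately in each bin. The *gain* of this procedure is
$$\sum_t\ell(q_t,y_t)-\sum_t\ell(p_t,y_t).$$

**Corollary 1.** *If $\ell$ is a composite log loss, the gain depends only on the contingency table of the pairs $(q_t,y_t)$. For every other proper loss, once $T/m$ is large enough, there is a sequence of pairs whose gain changes by $\Omega(m\log(T/m))$ under a permutation of the rounds. For $\ell_\alpha$ with $\alpha\in(1,2]$, the largest change is*
$$\frac\alpha2(d-1)d^{1-\alpha}\,m\log\Bigl(1+\frac T{dm}\Bigr)+O(m).$$

*Proof.* The first sum in the gain is invariant under permutations, and the rounds in different bins can be reordered independently. The largest change is therefore the maximum of $\sum_i\mathcal G^{(\ell)}_{T_i}$ over $T_1+\dots+T_m=T$. Apply Theorems 1 and 2 with nearly equal $T_i$, and use concavity of the logarithm for the upper bound. ∎

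**Plug-in codes.** Theorem 1 also applies when forecasts are restricted to a statistical model. Let $V\subseteq\mathbb R^d$ be a subspace containing $\mathbf 1$, and consider the log-linear model $\{q\in\Delta_d^\circ:\log q\in V\}$.

For $p\in\Delta_d^\circ$, the maximum likelihood estimate $\hat p$ is the unique member of the model with $\hat p-p\perp V$ (Lauritzen, 1996). The loss $\ell(p,y)=-\log\hat p_y$ is proper. The cumulative loss of FTRL is then the length of the *plug-in code*, which refits the model after each outcome using the pseudo-counts $a$.

**Corollary 2.** *For any log-linear model, the plug-in code has order gap either zero for all $T$ or $\Omega(\log T)$. In the first case, $\hat p$ is a rational function of $p$. For an undirected graphical model on finite variables, each with at least two values, the first case occurs if and only if the graph is chordal.*

The proof is in Appendix C.

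## 7 Proof of Theorem 3

At each scale, we compare the forecaster with one that is exactly order-invariant under log loss. For that second forecaster, every exchange of adjacent outcomes from $01$ to $10$ in a suitable region moves the loss $\ell$ in the same direction. The idea is borrowed from entropy inequalities for monotone difference schemes (Harten et al., 1976), with $\ell$ playing the role of the entropy.

**Notation.** Label the outcomes $0$ and $1$, and identify a forecast with the probability of outcome $1$. In this section, a state is a count vector $n=(n_0,n_1)$. Its forecast is $q(n)$, and its frequency is $f(n)=n_1/|n|$. The constants $c,C$ depend only on $\ell$ and may change from line to line. We may assume that $\mathcal G_T^{(\ell_{\log})}\le R$, since otherwise the conclusion already holds.

The Savage representation gives $\partial_q\ell(q,y)=(q-y)\psi''(q)$, so
$$\partial_q\ell(q,y)=w(q)\,\partial_q\ell_{\log}(q,y),\qquad w(q)=q(1-q)\psi''(q). \tag{5}$$
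Since $\ell$ is not composite, $w$ is not constant. Choose $\theta$ and $\rho\in(0,1/8)$ so that $w'$ does not vanish on $J=[\theta-4\rho,\theta+4\rho]\subset(0,1)$.

**Step 1: Reduction to one scale.** Let $N$ be an integer with $C_0R\le N\le T/2$, where $C_0$ is a large constant. Let $z$ be the state with $|z|=N$ and $z_1=\lfloor\theta N\rfloor$. For each of the two losses, take the largest difference between two orderings of an $N$-step continuation from $z$. Let $\delta$ be the sum of these two numbers.

It suffices to show that $\delta\ge c$. Indeed, take $N=K^s\lceil C_0R\rceil$ for $s=0,1,\dots$, with an integer $K\ge1+2/\min\{\theta,1-\theta\}$. Every continuation at one scale then ends below the starting state of the next. Applying Lemma 1 to each loss proves the theorem.

We may thus assume that $\delta\le\rho/2$. Put $m=\lfloor\rho N\rfloor$ and $B=z+\{0,\dots,m\}^2$. For $n\in B$ we have $|n-z|\le N/4$ and $|f(n)-\theta|\le(m+1)/N\le2\rho$.

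**Step 2: Symmetrization.** Let $P$ be the law on $\{0,1\}^N$ obtained by multiplying the forecast probabilities, starting from $z$. Let $Q$ be the average of $P$ over all permutations. Then $|\log(P/Q)|\le\delta$ on complete sequences. Summing over suffixes gives the same bound on prefixes.

Since $Q$ is exchangeable, its predictive probability is a function $q^*(n)$ of the state. Define
$$\xi(n,y)=\ell_{\log}(q(n),y)-\ell_{\log}(q^*(n),y).$$
Along a path from $z$, the sum of $\xi$ is $\log(Q/P)$. Therefore
$$\Bigl|\sum\xi\Bigr|\le2\delta\quad\text{along every segment of an }N\text{-step path from }z. \tag{6}$$
In particular, $|q-q^*|\le|\log q-\log q^*|\le2\delta$ on $B$.

**Step 3: The symmetrized forecasts follow the frequencies.** We claim that
$$|q^*(n)-f(n)|\le C(R/N)^{1/4}\qquad\text{for }n\in B. \tag{7}$$

Let $F$ be the law defined by the original forecaster from the empty history, and let $P_f$ be the i.i.d. law with mean $f$. Take a history $u$ with counts $n$, and write $f=f(n)$. The regret bound gives $F\ge e^{-R}P_f$ on complete sequences. Summing over suffixes gives $F(u)\ge e^{-R}P_f(u)$.

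Let $v$ be a continuation of length $s\le N/2$, and let $f'$ be the frequency of $uv$. Every rearrangement of $uv$ has $F$-probability at least $e^{-R}F(uv)$, because the log loss gap is at most $R$. The standard bound on the size of a type class shows that there are at least $1/((T+1)P_{f'}(uv))$ rearrangements. Hence
$$F(uv)\le e^R(T+1)P_{f'}(uv)\le e^{2R}\,P_f(uv)\,e^{(|n|+s)\mathrm{KL}(f'\|f)} .$$
We have $|f'-f|\le s/(|n|+s)$ and $\mathrm{KL}(f'\|f)\le(f'-f)^2/(f(1-f))$. So the last exponent is at most $Cs^2/N$. Dividing by $F(u)$ and using (6) gives
$$Q(v\mid n)\le e^{5R+Cs^2/N}P_f(v).$$

Under $Q(\cdot\mid n)$, each of the next $s$ outcomes has mean $q^*(n)$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. With Pinsker's inequality, this yields
$$2s\,(q^*(n)-f)^2\le5R+Cs^2/N.$$
Taking $s=\lceil\sqrt{RN}\rceil$ proves (7). For large $C_0$, both $q^*$ and $q$ therefore take values in $J$ throughout $B$.

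**Step 4: A lower bound on the variation of $q^*$.** Fix a smooth unimodal function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[\frac14,\frac34]$ and vanishes outside $[\frac18,\frac78]$. Define
$$\chi(z+(i,j))=\zeta(i/m)\,\zeta(j/m).$$
Write $\nabla_yg(n)=g(n+\mathbf e_y)-g(n)$, and let
$$\mathcal D=\sum_{n\in B}\chi(n)^2\sum_{y\in\{0,1\}}\bigl(\nabla_yq^*(n)\bigr)^2 .$$

At least $m/3$ lattice lines in direction $\mathbf e_1$ cross the central square, where $\chi=1$. Each step in that direction raises $f$ by at least $c/N$, so $f$ rises by at least a constant across the square. By (7), so does $q^*$ when $C_0$ is large. By Cauchy–Schwarz, each such line contributes at least $c/m$ to $\mathcal D$. Thus
$$\mathcal D\ge c. \tag{8}$$

**Step 5: Exchanging adjacent outcomes.** For a function $h(n,y)$, define
$$\operatorname{curl}h(n)=h(n,1)+h(n+\mathbf e_1,0)-h(n,0)-h(n+\mathbf e_0,1).$$
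Let $h(n,y)=\ell(q(n),y)$ and $h^*(n,y)=\ell(q^*(n),y)$. Abbreviate the values of $q^*$ at $n$, $n+\mathbf e_1$ and $n+\mathbf e_0$ by $p$, $p^+$ and $p^-$. By (5),
$$\operatorname{curl}h^*(n)=\int_p^{p^+}\frac{w(v)}{1-v}\,dv+\int_p^{p^-}\frac{w(v)}v\,dv .$$

The same expression with $w\equiv1$ is the curl under log loss, which vanishes because $Q$ is exchangeable. We may therefore replace $w(v)$ by $w(v)-w(p)$ in both integrals. Each integral then has the sign of $w'$ on $J$, and their absolute values are at least $c(p^+-p)^2$ and $c(p^--p)^2$. Consequently,
$$\Bigl|\sum_n\chi^2\operatorname{curl}h^*\Bigr|\ge c\,\mathcal D. \tag{9}$$

The sum of $\operatorname{curl}h$ over a rectangle is the difference in loss between its two boundary paths, so its absolute value is at most $\delta$. Since $\zeta^2$ is unimodal, $\chi^2$ is an average of indicators of rectangles. Hence
$$\Bigl|\sum_n\chi^2\operatorname{curl}h\Bigr|\le\delta. \tag{10}$$

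**Step 6: Comparing the two forecasters.** Call a function $g$ on $B$ a *weight* if it vanishes near the boundary of $B$ and satisfies
$$|g|\le C(\chi/m+1/m^2),\qquad |\nabla_yg|\le C/m^2\quad\text{for }y\in\{0,1\}.$$
Let $\phi$ be one of the functions $w(v)$, $v$ and $1-v$, all of which are Lipschitz on $J$. Sum by parts along each line in direction $\mathbf e_y$, and use (6). For every weight $g$, we obtain
$$\begin{aligned}\Bigl|\sum_ng\,\phi(q^*)\,\xi(n,y)\Bigr|&\le2\delta\sum_n\bigl|\nabla_y\bigl(g\,\phi(q^*)\bigr)\bigr|\\&\le C\delta\Bigl(1+\frac1m\sum_n\chi\,|\nabla_yq^*|\Bigr)\le C\delta\,(1+\sqrt{\mathcal D}).\end{aligned} \tag{11}$$
The last step is Cauchy–Schwarz over the $(m+1)^2$ points of $B$.

We use (11) twice. First, $\chi/m$ is a weight, and
$$q^*\xi(n,1)+(1-q^*)\xi(n,0)=\mathrm{KL}(q^*\|q)\ge2(q-q^*)^2 .$$
Together with $|q-q^*|\le2\delta$, this gives
$$\sum_{n\in B}\Bigl(\frac\chi m+\frac1{m^2}\Bigr)(q-q^*)^2\le C\delta\,(1+\sqrt{\mathcal D}). \tag{12}$$

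Second, the functions $g_y(n)=\chi(n)^2-\chi(n-\mathbf e_y)^2$ are weights, and summation by parts gives
$$\sum_n\chi^2\operatorname{curl}(h-h^*)=\sum_n\bigl[g_0(n)\,(h-h^*)(n,1)-g_1(n)\,(h-h^*)(n,0)\bigr].$$
By (5), we have $h-h^*=w(q^*)\,\xi+O((q-q^*)^2)$. We bound the first term using (11) and the remainder using (12). The result is
$$\Bigl|\sum_n\chi^2\operatorname{curl}(h-h^*)\Bigr|\le C\delta\,(1+\sqrt{\mathcal D}).$$

Combining this with (9) and (10) yields $\mathcal D\le C\delta(1+\sqrt{\mathcal D})$. The function $\mathcal D/(1+\sqrt{\mathcal D})$ is increasing, so (8) gives $\delta\ge c$. ∎

## 8 Discussion

We have shown that the order gap of FTRL with loss-based regularization is either zero or at least logarithmic, and that it is zero exactly for the composite log losses. For $d\ge3$, these losses in turn characterize the algorithm among nonconstant forecasters.

Several questions remain. Theorem 3 is proved only for two outcomes and count-based forecasters. We do not know whether it extends to more outcomes, or whether a forecaster that uses the whole history can have low regret and gap $o(\log T)$ under both log loss and squared loss. It would also be interesting to find the leading constant of the gap for a general smooth loss, since our proof of Theorem 2 uses the separability of the Tsallis entropy.

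## Appendix A. Proof of Proposition 3

Fix a history $u$. Let $p$, $p^i$ and $p^{ij}$ be the forecasts after $u$, $ui$ and $uij$.

For distinct $i,j,k$, compare $uik$ with $uki$ under $\ell^{\{i,j\}}$. Outcome $k$ has zero loss, so $p^k_i/p^k_j=p_i/p_j$. Hence
$$p^k=(1-\lambda_k)p+\lambda_k\mathbf e_k\qquad\text{for some }\lambda_k<1.$$
Invariance under log loss gives $p_ip^i_j=p_jp^j_i$. So all the $\lambda_k$ equal a common value $\lambda(u)$.

Comparing $uijy$ with $ujiy$ under log loss, for every $y$, shows that $p^{ij}=p^{ji}$. A coordinate outside $\{i,j\}$ gives $\lambda(ui)=\lambda(uj)$; call this value $\lambda'$. Coordinate $i$ then gives
$$(1-\lambda')\lambda(u)=\lambda'.$$

If $\lambda(\emptyset)=0$, then $\lambda$ vanishes at every history and the forecaster is constant. Otherwise $\lambda$ never vanishes, and $1/\lambda$ increases by one in each round. Since $\lambda<1$, the number $1/\lambda$ never lies in $[0,1]$, so it cannot start below zero. Thus $1/\lambda(\emptyset)>1$. By induction, the forecaster is FTRL with $a=(1/\lambda(\emptyset)-1)\,p_1$, where $p_1$ is the first forecast. ∎

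## Appendix B. Proofs for the Tsallis losses

### B.1 Proof of Theorem 2

Write $s=|x|$ and $p=x/s$. Here $\Psi(x)=(s^{1-\alpha}\sum_ix_i^\alpha-s)/(\alpha-1)$. Differentiating gives
$$\partial_j^2\Psi(x)=\frac\alpha s\Bigl(p_j^{\alpha-2}-2p_j^{\alpha-1}+\sum_ip_i^\alpha\Bigr),\qquad|\partial_j^3\Psi(x)|\le\frac C{x_j^2}.$$
Define the bounded functions
$$\sigma(p)=\frac\alpha2\sum_i\bigl(p_i^{\alpha-1}-p_i^\alpha\bigr),\qquad U(x)=\sum_i\Bigl(\frac{\alpha\,p_i^{\alpha-1}}{2(\alpha-1)}-p_i^\alpha\Bigr).$$
Using $\partial_jp=(\mathbf e_j-p)/s$, we obtain
$$\tfrac12\partial_j^2\Psi=\frac{\sigma(p)}s+\partial_jU. \tag{13}$$

By Taylor's formula,
$$r(x,j)=\int_0^1(1-\tau)\,\partial_j^2\Psi(x+\tau\mathbf e_j)\,d\tau=\int_0^1\tfrac12\partial_j^2\Psi(x+\tau\mathbf e_j)\,d\tau+O(x_j^{-2}).$$
Along any path, the errors sum to at most $Cd\sum_{i\ge0}(\kappa+i)^{-2}=O(1)$.

Interpolate the path linearly, and let $p(s)$ be its normalized state when $|x|=s$. The term $\partial_jU$ in (13) telescopes. So the excess of the path is
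$$\int_{d\kappa}^{d\kappa+T}\sigma(p(s))\,\frac{ds}s+O(1). \tag{14}$$

The function $\sigma$ is symmetric and concave. Its maximum is therefore attained at the uniform distribution, where it equals $\sigma^*=\frac\alpha2(d-1)d^{1-\alpha}$. Since every excess is nonnegative, (14) proves the upper bound.

On the round-robin sequence, $|p_j(s)-1/d|\le1/s$ and $p_j(s)\ge1/(2d)$. Thus $\sigma(p(s))=\sigma^*-O(1/s)$, and the excess is $\sigma^*\log(1+T/(d\kappa))+O(1)$. The sorted rearrangement consists of at most $d$ runs. Since $\ell_\alpha$ is bounded, its excess is $O(1)$ by Proposition 1. This proves the lower bound. ∎

For a sequence with count vector $n$, Proposition 1 shows that
$$\text{regret}=\text{excess}+\Psi(a)+\Psi(n)-\Psi(a+n), \tag{15}$$
where $\Psi$ is extended continuously to the closed orthant. For $\ell_\alpha$, the function $\Psi$ is Lipschitz, so the last three terms sum to $O(\kappa)$. This justifies the remarks on regret that follow Theorem 2.

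### B.2 Tightness of Theorem 3

Take $d=2$, log loss and $a=\kappa\mathbf 1$ with $\kappa\ge1$. Since $\partial_j^2\Psi\le1/x_j$, the excess of any path is at most $1+\log(1+T/\kappa)$. Also $\Psi(a)\le0$, and
$$\Psi(n)-\Psi(a+n)=\int_0^\kappa\sum_j\log\frac{T+2u}{n_j+u}\,du\le2\int_0^\kappa\log\Bigl(2+\frac Tu\Bigr)du .$$
By (15), the regret is $O(\kappa\log(2+T/\kappa))$.

Choose $\kappa=\epsilon R/\log(2+T/R)$, where $\epsilon$ is a small constant. If $R\ge C'\log T$ for a large constant $C'$, then $\kappa\ge1$ and the regret is at most $R$. The log loss gap is zero by Proposition 2. The gap for $\ell_\alpha$ is $O(\log(T/R))$ by Theorem 2, provided that $R\le T/2$.

## Appendix C. Proof of Corollary 2

The dichotomy is Theorem 1. Suppose that the gap is zero, so that (1) holds. Then, for $x\in\mathcal O$ and $p=x/|x|$,
$$\hat p_y=e^{-b_y}\prod_{B\ni y}x_B^{c_B}.$$
It suffices to show that $c_A$ is an integer whenever $A\ne[d]$ and $c_A\ne0$.

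Take $y\in A$ and $v\in V^\perp$. The estimate does not change when $x$ moves in direction $v$. Differentiating its logarithm gives $\sum_{B\ni y}c_Bv_B/x_B=0$. The rational functions $1/x_B$ have distinct poles and are linearly independent, so $v_A=0$.

Hence the indicator vector of $A$ lies in $V$, which implies $\hat p_A=p_A$. Equivalently,
$$x_A^{1-c_A}=|x|\sum_{y\in A}e^{-b_y}\prod_{B\ni y,\ B\ne A}x_B^{c_B}.$$

Choose $x\in\mathcal O$ so that the numbers $s_B=-x_B/\#B$ are distinct, and restrict this identity to the points $x+s\mathbf 1$ with $s>0$. Both sides continue analytically in $s$ to the upper half-plane. From there, the right side extends holomorphically to a neighborhood of $s_A$. So $(s-s_A)^{1-c_A}$ does too, which forces $1-c_A$ to be a nonnegative integer. Thus $\hat p$ is rational.

For graphical models, we use two known facts.

1. If the graph is chordal, then $\hat p_y$ is the product of the clique marginals of $p$ at $y$, divided by the product of the separator marginals, counted with multiplicity (Lauritzen, 1996).
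2. If the graph is not chordal, then the maximum likelihood estimate is not a rational function of the data (Geiger et al., 2006).

In the first case, each marginal is the probability of the cell containing $y$ in a fixed partition of the outcomes. The loss therefore has the form (1), with $c_{[d]}$ chosen to satisfy the constraint, and the gap is zero. In the second case, the argument above shows that the loss is not composite. The gap is then $\Omega(\log T)$ by Theorem 1. ∎
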